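# Contextual von Neumann Winners from Almost 1/ε Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many calls to a classification oracle are needed to compute an $\varepsilon$-approximate von Neumann winner in the contextual dueling bandits setting of Dudík et al. (2015). Their algorithms make order $\varepsilon^{-4}$ calls, and later projection-free methods reduce this to $\varepsilon^{-2}$. We ask whether finiteness of the policy space $\Pi$, which makes the problem statistically tractable, also reduces the number of calls. It does, but only for randomized algorithms. For $K$ actions and every $\xi\in(0,1]$, we give an algorithm that makes $(K/\varepsilon)^{1+\xi}\log^{O(1/\xi)}(K|\Pi|/\varepsilon)$ calls and needs no additional duels. Even with three actions and $O(\varepsilon^{-2})$ policies, every algorithm needs $\Omega(\varepsilon^{-1})$ calls, and every deterministic algorithm needs $\Omega(\varepsilon^{-2})$. The upper bound extends to bilinear games on polytopes, with no dependence on dimension or conditioning.

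**Keywords:** contextual dueling bandits, oracle complexity, projection-free methods, game theory.

## 1 Introduction

We consider a learner that chooses actions from context and is told only which of two chosen actions was preferred. Such preferences may be cyclic, so a best policy need not exist. Dudík et al. (2015) proposed to seek a *von Neumann winner*, a mixture of policies that no policy in the space $\Pi$ beats on average. They showed how to approximate one when $\Pi$ is accessible only through a classification oracle.

Each oracle call trains a classifier, so the number of calls is a natural measure of cost. In the existing theory, the size of $\Pi$ plays a one-sided role. A small value of $\ln|\Pi|$ is the reason that few duels suffice. The best general bound on the number of calls, of order $\varepsilon^{-2}$, makes no use of it and holds for arbitrary convex sets of strategies.

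In this paper, we ask whether a small value of $\ln|\Pi|$ improves the *rate* at which oracle calls reduce the error. The answer turns on a second question. Of the two oracle algorithms of Dudík et al., one is randomized and one is deterministic, and both have the same dependence on $\varepsilon$. Can randomization make a difference?

**Contributions.** Our main result (Theorem 1) is that $(K/\varepsilon)^{1+o(1)}$ calls suffice whenever $\ln|\Pi|=(K/\varepsilon)^{o(1)}$. This is about the square root of the number of duels used. The algorithm, given in Section 3, runs a cutting-plane method while preventing it from moving in a growing set of directions. These directions are found by randomly perturbed oracle calls on several time scales. The main technical step (Lemma 5) shows that few of them are needed, however the cutting-plane method adapts to the perturbations.

In Section 4, we show that the exponent of $1/\varepsilon$ is optimal, that some dependence on $\ln|\Pi|$ is unavoidable, and that deterministic algorithms cannot improve on $\varepsilon^{-2}$.

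These are results about oracle complexity. Between calls, the algorithm computes means of explicit log-concave densities. We treat these computations as exact and do not analyze their running time. We have not optimized the logarithmic factors, and we do not claim that the dependence on $K$ is optimal.

**Other related work.** The closest results solve saddle-point problems with a linear optimization oracle. He and Harchaoui (2015) and Cox et al. (2017) use $O(\varepsilon^{-2})$ calls. Suggala and Netrapalli (2020) obtain the same exponent with an optimistic perturbed-leader method. Giang-Tran and Shafiee (2026) treat nonsmooth stochastic objectives. Faster rates are known at the price of a polynomial dependence on the dimension (Cox et al., 2017) or on a condition number of the polytope (Chakrabarti et al., 2024). Here the dimension is itself of order $\varepsilon^{-2}$, and the conditioning is not under our control.

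In general games with $N$ strategies, approximate equilibria may need support of order $\varepsilon^{-2}\ln N$, which bounds the number of oracle calls from below (Klein and Young, 2015). Our payoffs are inner products of bounded vectors. For these, discrepancy theory can thin a given solution to support $O(\sqrt{\ln N}/\varepsilon)$ (Banaszczyk, 1998; Reis and Rothvoss, 2022), but this does not reduce the cost of finding that solution.

We borrow several ideas. Querying the oracle at infeasible points follows Cox et al. (2017), and perturbing its input follows Kalai and Vempala (2003). Freezing nearly violated constraints resembles the walk of Lovett and Meka (2015). Lemma 5 is a relative of isolation lemmas (Beier and Vöcking, 2006), and its proof is a volume argument in the style of the Alexandrov–Bakelman–Pucci estimate.

## 2 Von Neumann winners and the compact game

There are $K\ge2$ actions and a finite space $\Pi$ of at least two policies, each mapping contexts to actions. In each round, a context $x$ and a skew-symmetric matrix $P\in[-1,1]^{K\times K}$ are drawn from a distribution $\mathcal D$. The learner sees $x$, picks actions $(a,b)$, and observes an outcome in $\{\pm1\}$ with mean $P(a,b)$. Let
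$$M(\pi,\rho)=\mathbb E\,[P(\pi(x),\rho(x))],$$
extended bilinearly to mixtures. A distribution $W$ on $\Pi$ is an *$\varepsilon$-approximate von Neumann winner* if $M(W,\rho)\ge-\varepsilon$ for all $\rho\in\Pi$.

**Classification oracle.** Given contexts $x_i$ and costs $c_i\in\mathbb R^K$, the oracle returns a policy minimizing $\sum_i c_i(\pi(x_i))$. Ties are broken by a fixed order on all policies. An algorithm knows an upper bound on $|\Pi|$, accesses $\Pi$ only through the oracle, and outputs a mixture of policies that the oracle returned.

**End-to-end guarantees.** Our two main results are as follows.

**Theorem 1.** *Fix $\varepsilon,\delta\in(0,1)$ and let $\Lambda=\ln(K|\Pi|/(\varepsilon\delta))$. There is a randomized algorithm that returns an $\varepsilon$-approximate von Neumann winner with probability at least $1-\delta$. It uses $m=O((K^2/\varepsilon^2)\ln(|\Pi|/\delta))$ duels between uniformly random actions, and at most*
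$$\frac K\varepsilon\cdot\Lambda^{O(1)}\cdot\exp\Big(O\big(\sqrt{\ln(K/\varepsilon)\,\ln\Lambda}\big)\Big)$$
*oracle calls. For every $\xi\in(0,1]$, this is at most $(K/\varepsilon)^{1+\xi}\Lambda^{O(1/\xi)}$.*

**Theorem 2.** *Let $K=3$, $\varepsilon\le1/16$ and $n=\lceil\varepsilon^{-2}\rceil$. There is a distribution $\mathcal D$ with the following properties.*

*(a) For each odd $t\le1/(256\varepsilon^2)$, there is a space of $n+\binom nt$ policies in which every $\varepsilon$-approximate von Neumann winner has support at least $\sqrt t/(16\varepsilon)$. Finding one requires at least that many calls.*

*(b) Consider a deterministic algorithm that is given $\mathcal D$ in place of samples and succeeds on all spaces of at most $n$ policies. On some such space, it makes at least $1/(450\varepsilon^2)$ calls.*

**A skew-symmetric compact game.** Theorem 1 follows from a geometric statement. Let $V$ be a set of at most $N$ vectors in the Euclidean unit ball of $\mathbb R^d$, where $N\ge2$, and let $\mathcal C$ be its convex hull. Let $B$ be a known skew-symmetric matrix of operator norm at most $1$. An oracle call now maximizes a linear function over $V$.

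**Theorem 3.** *Fix $\varepsilon,\delta\in(0,1)$ and let $\ell=\lceil C_0\ln(N/(\varepsilon\delta))\rceil$, where $C_0$ is a large absolute constant. With probability at least $1-\delta$, algorithm* `GuardedCuts` *returns a convex combination $w$ of oracle answers with $\min_{v\in V}w^\top Bv\ge-2\varepsilon$. Its number of calls is at most*
$$\varepsilon^{-1}\,\ell^{O(1)}\exp\Big(O\big(\sqrt{\ln(1/\varepsilon)\ln\ell}\big)\Big).$$

This covers any game $x^\top Ay$ with $\|A\|\le1$ on two polytopes in the unit ball. Take $V$ to consist of the vertex pairs $(x,y)/\sqrt2$, and take $B=\left(\begin{smallmatrix}0&A\\-A^\top&0\end{smallmatrix}\right)$.

To derive Theorem 1, let $(x_i,a_i,b_i,r_i)$, $i\le m$, be the contexts, actions and outcomes of the duels. Put
$$\hat M(\pi,\rho)=\frac{K^2}m\sum_i r_i\,\mathbf 1\{\pi(x_i)=a_i\}\,\mathbf 1\{\rho(x_i)=b_i\}.$$
For $m$ as in the theorem, with probability at least $1-\delta/3$, all entries of $\hat M$ are within $\varepsilon/2$ of those of $M$ (Dudík et al., 2015, Section 6). Define
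$$v_\pi=\sqrt{\tfrac K{4m}}\,\big(\mathbf 1\{\pi(x_i)=a_i\},\ \mathbf 1\{\pi(x_i)=b_i\}\big)_{i\le m}\in\mathbb R^{2m}.$$
By a Chernoff bound, all these vectors have norm at most $1$, except with probability $2|\Pi|e^{-m/(3K)}\le\delta/3$. One classification call optimizes any linear function over them. Let $B$ be block diagonal with blocks $r_i\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then
$$2K\,v_\pi^\top Bv_\rho=\tfrac12\big(\hat M(\pi,\rho)-\hat M(\rho,\pi)\big),$$
which is within $\varepsilon/2$ of $M(\pi,\rho)$. Theorem 3 with parameters $\varepsilon/(8K)$ and $\delta/3$ now gives Theorem 1. The form involving $\xi$ follows from the AM–GM inequality.

## 3 Solving the compact game with `GuardedCuts`

The algorithm collects a set $S\subseteq V$ of oracle answers. Call $y\in\mathcal C$ a *challenger* if $y^\top Bv\ge\varepsilon$ for every $v$ in the final set $S$. If there is no challenger, the minmax theorem shows that the convex hull of $S$ contains an $\varepsilon$-approximate solution.

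To rule out challengers, we build a vector $\theta$ whose inner product with each of them grows by about $\varepsilon$ per step. The perceptron argument compares this growth with $\|\theta\|$, which grows like the square root of the number of steps, and so needs $\varepsilon^{-2}$ steps. We compare it with $\max_{v\in V}\theta\cdot v$ instead. We keep this maximum small by making the steps orthogonal to a growing subspace $L$.

Write $Q_L$ for the orthogonal projection onto $L^\perp$. To *freeze* a vector is to replace $L$ by the span of $L$ and that vector. The parameters are
$$k=\Big\lceil\sqrt{\tfrac{\ln(1/\varepsilon)}{\ln\ell}}\Big\rceil,\quad \lambda=\lceil\ell^{11}\varepsilon^{-1/k}\rceil,\quad \Gamma=\ell^{14}\lambda^2,\quad T=\Gamma\lambda^k,\quad \sigma=\frac\varepsilon{4\ell},\quad R_j=\ell^{9j}.$$
They satisfy
$$\ln T=\ln(1/\varepsilon)+O\big(\ln\ell+\sqrt{\ln(1/\varepsilon)\ln\ell}\big).\tag{1}$$
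Hence, for large enough $C_0$,
$$\ell\ge\max\{400,k\},\qquad \max\{N,T,2/\sigma\}\le e^{\ell/4},\qquad 4Te^{-\ell}\le\delta.\tag{2}$$

**Cuts.** Given any $\hat y\in\mathbb R^d$, we can find with at most one call a vector $a$ such that
$$\|a\|\le1\quad\text{and}\quad a\cdot(y-\hat y)\ge\varepsilon/4\ \text{ for every challenger }y.\tag{3}$$
If $\|\hat y\|\ge2$, take $a=-\hat y/\|\hat y\|$. Otherwise, find $v\in V$ minimizing $\hat y^\top Bv$ and add it to $S$. There are two cases.

- If $\hat y^\top Bv\le\varepsilon/2$, take $a=Bv$. Then (3) follows from the definition of a challenger. (If $Bv=0$, then $v$ is an exact solution and we stop.)
- If $\hat y^\top Bv>\varepsilon/2$, take $a=B^\top\hat y/2$. Then $a\cdot\hat y=0$ by skew-symmetry, and $a\cdot y>\varepsilon/4$ on all of $\mathcal C$.

**Steps that avoid a subspace.** We maintain a polyhedron $\mathcal H$, together with $\theta$ and $L$. Initially $\mathcal H=\mathbb R^d$, $\theta=0$ and $L=\{0\}$. The *current density* is supported on $\mathcal H$ and proportional to
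$$\exp\Big(-\frac{\|y\|^2}2-\frac{\theta\cdot y}\sigma-\frac{\|Q_Ly\|^2}{2\sigma^2}\Big).$$
Procedure `Step` is as follows:

- Let $\hat y$ be the mean of the current density, and find $a$ satisfying (3).
- Replace $\mathcal H$ by $\{y\in\mathcal H:a\cdot(y-\hat y)\ge0\}$.
- Let $y'$ be the mean of the new current density, and let $\Delta=Q_Ly'/\sigma$.
- Add $\Delta/\max\{1,\|\Delta\|\}$ to $\theta$.

Each cut passes through an interior point, so $\mathcal H$ always has nonempty interior. Each increment of $\theta$ lies in $L^\perp$ and has norm at most $1$. In Appendix A, we show that a frozen direction costs only $O(\ell)$ steps of progress.

**Lemma 4.** *After $T$ steps, interleaved with arbitrary enlargements of $L$, every challenger $y$ satisfies $\theta\cdot y\ge\sigma\,(T/3-\ell\dim L-2)$.*

**Choosing the subspace.** A *move* consists of running `Step` $\Gamma$ times and then freezing the average of the $\Gamma$ increments. We identify the move with this average. Moves are pairwise orthogonal and have norm at most $1$.

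Procedure `Guard`$(j,c,u)$ makes $\lambda^j$ moves and returns their sum $x$. Its arguments $c\in\mathbb R$ and $u\in\mathbb R^d$ assign to each $v\in V$ an *allowance* $b_v=c-u\cdot v$. Its goal is to ensure $v\cdot x\le b_v$ for all $v$, given that on entry
$$b_v>0\quad\text{and}\quad R_j\|Q_Lv\|\le b_v\qquad\text{for all }v\in V.\tag{4}$$
For $j=0$, it makes one move and returns it. For $j\ge1$, it releases the allowances in $\lambda$ installments:

- Draw $G\sim\mathcal N(0,I)$. Let $g=\frac{R_j}{4\ell}Q_LG$ and $x_0=0$.
- For $i=1,\dots,\lambda$:
  - Let $\gamma_i=\frac14+\frac i{2\lambda}$, $\ c'=\gamma_ic$, and $u'=\gamma_iu+g+x_{i-1}$.
  - Repeat the following *probe* until $7\ell$ consecutive probes are not hits:
    - Draw $z\sim\mathcal N(0,I)$ and find $v\in V$ maximizing $v\cdot(u'+R_{j-1}Q_Lz)$.
    - If the maximum exceeds $c'$, declare a *hit* and freeze $v$.
  - Let $x_i=x_{i-1}+{}$`Guard`$(j-1,c',u')$.
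- Return $x_\lambda$.

Each level multiplies the number of moves by $\lambda$, but multiplies the required allowance only by $\ell^9$. The difficulty is to bound the number of hits. A hit is a constraint whose slack is much smaller than its distance from the span of the earlier hits. The perturbation $G$ ensures that there are few such constraints. Since the moves depend on $G$, we need this to hold at every point near $G$.

**Lemma 5.** *Fix a set $\mathcal A$ of at most $N$ vectors in the unit ball and a number $\gamma$. Let $D$ and $1/\kappa$ be positive integers with $\ell^8D/\kappa\le e^{\ell/4}$. With probability at least $1-e^{-\ell}$ over $G\sim\mathcal N(0,I)$, the following holds for every $q$ such that $\|q-G\|^2\le D$ and $\gamma-a\cdot q\ge\kappa$ for all $a\in\mathcal A$. Every sequence $a_1,a_2,\ldots$ in $\mathcal A$ with*
$$\operatorname{dist}\big(a_i,\operatorname{span}(a_1,\dots,a_{i-1})\big)\ge\ell^6(\gamma-a_i\cdot q)\quad\text{for all }i\tag{5}$$
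*has fewer than $\ell^{10}D/\kappa$ terms.*

The proof is in Appendix B. In Appendix C, we deduce the following guarantee.

**Lemma 6.** *With probability at least $1-\delta$,* `Guard`$(k,R_k,0)$ *makes at most $T$ probes, ends with $\dim L\le T/\ell^2$, and returns $x$ with $\max_{v\in V}v\cdot x\le R_k$.*

**The complete algorithm.** `GuardedCuts` has two stages:

- Run `Guard`$(k,R_k,0)$, aborting if it attempts more than $T$ probes.
- Minimize $f(w)=\max_{v\in V}v^\top Bw$ over the convex hull of $S$, to within $\varepsilon$, and output the result.

The second stage minimizes a convex function with values in $[-1,1]$ over the simplex of weights on $S$. One oracle call gives a value and a subgradient. The center-of-gravity method therefore needs $O(|S|\ln(2/\varepsilon))$ calls (Bubeck, 2015, Theorem 2.1).

**Proof of Theorem 3.** The first stage makes $T$ steps, so $|S|\le T$. The total number of calls is $O(\ell T)$, which is as claimed by (1).

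On the event of Lemma 6, we have $\theta=\Gamma x$, so $\theta\cdot y\le\Gamma R_k$ for every $y\in\mathcal C$. By Lemma 4, a challenger would satisfy
$$\theta\cdot y\ \ge\ \frac{\sigma T}4\ =\ \frac{\Gamma\varepsilon\lambda^k}{16\ell}\ \ge\ \frac{\Gamma\ell^{11k}}{16\ell}\ >\ \Gamma R_k.$$
So there is no challenger, and by the minmax theorem the minimum of $f$ over the convex hull of $S$ is below $\varepsilon$. The output satisfies $f(w)\le2\varepsilon$, and skew-symmetry completes the proof. ∎

## 4 Lower bounds with three actions

With two actions, $M(\pi,\rho)$ is a difference of two policy values, so a single call suffices when $\mathcal D$ is known. Three actions already give Theorem 2.

Let the context $x$ be uniform on $\{\pm1\}^n$, and name the actions $0,1,2$. The preference matrix is the same in every context. It is a lopsided form of rock-paper-scissors:
$$P(2,1)=P(0,2)=1,\qquad P(1,0)=16\varepsilon.$$
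For odd $t$, the space $\Pi_t$ contains two kinds of policies:

- For each $i\le n$, policy $\pi_i$ plays $1$ if $x_i=1$, and otherwise plays $0$.
- For each $t$-element set $J\subseteq\{1,\dots,n\}$, policy $\rho_J$ plays $2$ if $\sum_{j\in J}x_j>0$, and otherwise plays $0$.

An approximate winner must put most of its weight on policies of the first kind. It must also spread that weight widely, or it loses to the majority of its heaviest coordinates. For a deterministic algorithm, we can then delete all policies except those it sees and one that beats its output. Appendix D gives the details.

## Appendix A. Analysis of `Step` (proof of Lemma 4)

We use two standard facts (see Lovász and Vempala, 2007, Section 5). Prékopa's theorem says that marginals of log-concave functions are log-concave. Grünbaum's inequality says that a halfspace containing the mean of a log-concave density has probability at least $1/e$.

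Define
$$I(\mathcal H,\theta,L;z)=\int_{\mathcal H}\exp\Big(-\frac{\|y\|^2}2-\frac{\theta\cdot y}\sigma-\frac{\|Q_L(y-z)\|^2}{2\sigma^2}\Big)dy,$$
and let $Z(\mathcal H,\theta,L)=\sup_zI(\mathcal H,\theta,L;z)$. We use $\ln Z$ as a potential, omitting arguments that do not change. By Prékopa's theorem, $I$ is log-concave in $z$. By Hölder's inequality, $\ln I$ is convex in $\theta$, and hence so is $\ln Z$.

**A step lowers the potential by at least $1/3$.** Let $\mathcal H'$ be the polyhedron after the cut. Grünbaum's inequality gives
$$I(\mathcal H',\theta;0)\le(1-1/e)\,Z(\mathcal H,\theta).$$
Let $z=Q_Ly'=\sigma\Delta$. Expanding the square shows that the integrand of $I(\mathcal H',\theta+\Delta;z)$ is $e^{-\|\Delta\|^2/2}$ times that of $I(\mathcal H',\theta;0)$. Both therefore define the same density, with mean $y'$. The gradient of $\ln I(\mathcal H',\theta+\Delta;\cdot)$ at $z$ is $Q_L(y'-z)/\sigma^2=0$, so $z$ is a maximizer. Thus
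$$\ln Z(\mathcal H',\theta+\Delta)\le\ln Z(\mathcal H,\theta)-\tfrac13-\tfrac12\|\Delta\|^2.$$
This proves the claim when $\|\Delta\|\le1$. Otherwise, use convexity in $\theta$ together with $Z(\mathcal H',\theta)\le Z(\mathcal H,\theta)$. The shortened step lowers the potential by at least $\|\Delta\|/2\ge1/2$.

**A new dimension raises the potential by at most $\ell$.** Let $L'$ be spanned by $L$ and a unit vector $\nu\perp L$. Fix $z$ and put $J(t)=I(L;z+t\nu)$. Since
$$\|Q_L(y-z-t\nu)\|^2=\|Q_{L'}(y-z)\|^2+(\nu\cdot(y-z)-t)^2,$$
we have $\int J(t)\,dt=\sigma\sqrt{2\pi}\,I(L';z)$.

The quadratic form $s^2+(s-t)^2/\sigma^2-t^2/(1+\sigma^2)$ is nonnegative, and hence convex. Taking $s=\nu\cdot y$, Prékopa's theorem shows that $J(t)e^{t^2/(2(1+\sigma^2))}$ is log-concave. So if $t^*$ maximizes $J$, then
$$J(t)\le Z(L)\,e^{-(t-t^*)^2/(2(1+\sigma^2))}.$$
Integrating gives $Z(L')\le Z(L)\sqrt{1+\sigma^2}/\sigma$, which is at most $e^\ell Z(L)$ by (2).

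**Initial and final values.** Let $\bar\sigma^2=\sigma^2/(1+\sigma^2)$. Initially, $Z=Z_0=(2\pi\bar\sigma^2)^{d/2}$.

Let $y^*$ be a challenger. To bound the final $Z$ from below, replace $L$ by $\{0\}$, which only decreases the integrand, and take $z=(1+\sigma^2)y^*$. Completing the square and using $(1+\sigma^2)\|y^*\|^2/2\le1$, we get
$$Z\ge\frac{Z_0}e\,\mathbb E\Big[\mathbf 1\{y^*+\bar\sigma G\in\mathcal H\}\,e^{-\theta\cdot(y^*+\bar\sigma G)/\sigma}\Big],$$
where $G$ is a fresh standard Gaussian vector.

Consider the event that $|a\cdot\bar\sigma G|\le\varepsilon/4$ for all $T$ cuts $a$. Its probability is at least $1-2Te^{-\ell^2/2}\ge1/2$. By (3), it implies $y^*+\bar\sigma G\in\mathcal H$. It is symmetric under $G\mapsto-G$, so Jensen's inequality gives
$$Z\ge\frac{Z_0}{2e}\,e^{-\theta\cdot y^*/\sigma}.$$
Comparing with $\ln Z\le\ln Z_0-T/3+\ell\dim L$ proves the lemma. ∎

## Appendix B. Nearly tight constraints (proof of Lemma 5)

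### B.1 A volume inequality

Let $\varphi_s$ be the density of $\mathcal N(0,sI)$. For a compact set $\mathcal X$, let $\omega(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}G\cdot x$ be its Gaussian width. We use the following bound on the Wills functional (McMullen, 1991; Vitale, 1996):
$$\int\sup_{x\in\mathcal X}\varphi_s(y-x)\,dy\le e^{\omega(\mathcal X)}\qquad(s\ge1).\tag{6}$$
The cited statement is the case $s=1$, and the others follow by scaling.

The next lemma says that a Gaussian vector is unlikely to be near a point of a convex set at which the approximate outer normals have large volume.

**Lemma 7.** *Fix a closed convex set $\mathcal P$, a compact set $\mathcal X$, an integer $n\ge1$, and $D,\eta,\mu>0$. Let $E$ be the set of $g$ for which there are $q\in\mathcal P$ and an $n$-dimensional parallelotope $X\subseteq\mathcal X$, of $n$-volume at least $\mu$, such that*
$$\|q-g\|^2\le D\quad\text{and}\quad x\cdot(p-q)\le\eta\ \text{ for all }x\in X,\ p\in\mathcal P.$$
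*Then, for every $\tau\in(0,1]$,*
$$\Pr[G\in E]\le\frac{(2\pi\tau^2)^{n/2}}\mu\exp\Big(\frac{D+2\eta}{\tau^2}+\omega(\mathcal X)\Big).$$

**Proof.** Let $\alpha=1/(1+\tau^2)\in[1/2,1)$. For $y\in\mathbb R^d$, let $p(y)$ be the Euclidean projection of $\alpha y$ onto $\mathcal P$. Fix $g\in E$ with witnesses $q$ and $X$. For $x\in X$, put $\zeta=\alpha y-p(y)-\alpha x$.

The projection satisfies $(\alpha y-p(y))\cdot(p(y)-q)\ge0$, so $\zeta\cdot(p(y)-q)\ge-\eta$. Also, $2\zeta\cdot(q-g)+\|\zeta\|^2\ge-D$. Therefore
$$\|\alpha(y-x)-g\|^2=\|p(y)-g+\zeta\|^2\ge\|p(y)-g\|^2-2\eta-D.$$
Completing the square and applying this inequality,
$$\begin{aligned}\varphi_1(g)\,\varphi_{\tau^2}(y-x-g)&=\varphi_{1/\alpha}(y-x)\,\varphi_{\alpha\tau^2}\big(\alpha(y-x)-g\big)\\&\le e^{(D+2\eta)/\tau^2}\Big(\sup_{x'\in\mathcal X}\varphi_{1/\alpha}(y-x')\Big)\varphi_{\alpha\tau^2}\big(p(y)-g\big).\end{aligned}$$
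Take the supremum over $x\in X$ on the left, and integrate over $y$. The points $y=g+x+x^\perp$, with $x\in X$ and $x^\perp$ orthogonal to the directions of $X$, already contribute at least $\varphi_1(g)\,\mu\,(2\pi\tau^2)^{-n/2}$.

The right-hand side does not depend on the witnesses. Integrate the resulting inequality over $g\in E$. The last factor integrates to at most $1$, and (6) bounds the remaining integral over $y$. ∎

### B.2 From a long sequence to a large parallelotope

**Proof of Lemma 5.** Let $h=\ell^8D/\kappa$ and $\mathcal P=\{p:a\cdot p\le\gamma\text{ for all }a\in\mathcal A\}$. Suppose that some $q$ as in the lemma has a sequence of $\ell^2h$ terms satisfying (5). We show that $G$ then lies in one of a small number of sets covered by Lemma 7.

**Choosing a scale.** By (5), the slacks $\gamma-a_i\cdot q$ lie in $[\kappa,1]$, which is covered by at most $\ell$ dyadic intervals. So there are $s\ge\kappa$ and a subsequence of $\ell h$ terms with slacks in $[s,2s]$. Passing to a subsequence only increases the distances in (5). These vectors therefore span a parallelotope of volume at least $(\ell^6s)^{\ell h}$.

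Reorder and rename them so that each is the remaining vector farthest from the span of its predecessors. Call these distances $1\ge r_1\ge r_2\ge\cdots$. Their product is the same volume, so $r_h^{(\ell-1)h}\ge(\ell^6s)^{\ell h}$. Since $\ell^6s\ge\kappa\ge e^{-\ell/4}$, this gives $r_h\ge\ell^6s/2$.

Choose $n\le h$ to maximize $nr_n$, and let $r$ be the power of two with $r\le r_n<2r$. Then
$$n\ge hr_h\ge h\kappa=\ell^8D,\qquad 1\ge r\ge\ell^6s/4\ge\kappa.\tag{7}$$
Let $n_0=\lceil n/\ell^2\rceil\le2n/\ell^2$ and $F=\operatorname{span}(a_1,\dots,a_{n_0})$. By the greedy order and the choice of $n$, every $i\le n$ satisfies
$$\|Q_Fa_i\|\le r_{n_0}\le(n/n_0)\,r_n\le2\ell^2r.\tag{8}$$

**The parallelotope.** Put $t=1/(\ell^3r)$ and
$$X=\Big\{\sum_{i\le n}t_ia_i:0\le t_i\le t\Big\}.$$
Its volume is at least $(tr)^n=\ell^{-3n}=:\mu$. For $p\in\mathcal P$, we have $a_i\cdot(p-q)\le2s$. So by (7), every $x\in X$ satisfies
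$$x\cdot(p-q)\le2nts\le8n/\ell^9=:\eta.$$

**A small family of containers.** The projection of $X$ onto $F$ lies in the ball of radius $nt\le h/\kappa\le e^{\ell/2}$. This ball has a $1$-net $\mathcal Z$ of size at most $(1+2nt)^{n_0}\le e^{\ell n_0}$. By (8), $X$ is contained in $\mathcal X=\bigcup_{z\in\mathcal Z}\mathcal X_z$, where
$$\mathcal X_z=z+\{x\in F:\|x\|\le1\}+nt\cdot\operatorname{conv}\Big(\{0\}\cup\{Q_Fa:a\in\mathcal A,\ \|Q_Fa\|\le2\ell^2r\}\Big).$$
Each piece has width
$$\omega(\mathcal X_z)\le\sqrt{n_0}+\frac{2n}\ell\sqrt{2\ln(N+1)}\le n.$$
The width enters Lemma 7 only through the integral in (6), which is subadditive under unions. For this $\mathcal X$, the lemma therefore holds with $e^{\omega(\mathcal X)}$ replaced by $e^{\ell n_0}e^n$.

For a given $n$, the set $\mathcal X$ is determined by $r$ and $F$. There are at most $\ell N^{n_0}$ choices of these, and
$$\ell N^{n_0}e^{\ell n_0}\le\ell e^{4n/\ell}\le e^n.$$

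**The probability.** Take $\tau=\ell^{-4}$. By (7), $(D+2\eta)/\tau^2\le n+16n/\ell\le2n$. Summing the bound of Lemma 7 over $r$ and $F$, the probability that a given $n$ occurs is at most
$$\Big(\frac{\sqrt{2\pi}}\ell\Big)^ne^{2n}\cdot e^n\cdot e^n\le e^{-n},$$
since $\ell\ge400>\sqrt{2\pi}\,e^5$. The sum over $n\ge\ell^8$ is at most $e^{-\ell}$. ∎

## Appendix C. Analysis of `Guard` (proof of Lemma 6)

Consider an invocation at level $j\ge1$ for which (4) holds on entry, and let $Q$ be the value of $Q_L$ at that time. Define
$$a_v=\frac{R_j\,Qv}{4\ell\,b_v}.$$
These vectors are fixed before $G$ is drawn, and $\|a_v\|\le1/(4\ell)$. In iteration $i$, the allowances passed to the next level are
$$b'_v=c'-u'\cdot v=\gamma_ib_v-v\cdot(g+x_{i-1}).$$
Divide the probes into *runs*, each ending with a hit or with $7\ell$ consecutive non-hits. The subspace $L$ is the same for all probes of a run.

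**Failure events.** We distinguish three kinds of failure.

1. A Gaussian vector $z$ drawn by the algorithm (including any $G$) has $|z\cdot Q_Lv|>\ell\|Q_Lv\|$ for some $v$. Given the past, this has probability at most $2Ne^{-\ell^2/2}\le e^{-\ell}$.
2. For some $G$ and $i$, the conclusion of Lemma 5 fails with $\mathcal A=\{a_v\}$, $\gamma=\gamma_i$, $D=\lambda^j$ and $\kappa=1/(2\lambda)$. The lemma applies because $2\ell^8\lambda^{j+1}\le T$. Given the history before $G$, each such event has probability at most $e^{-\ell}$.
3. A run ends without a hit although $R_{j-1}\|Q_Lv\|>b'_v$ for some $v$. In that case each probe is a hit with probability at least $\Pr[\mathcal N(0,1)>1]>1/7$. So this has conditional probability at most $(6/7)^{7\ell}\le e^{-\ell}$.

We analyze the execution up to the first failure.

**Correctness.** We show by induction on $j$ that (4) implies $v\cdot x\le b_v$ for the returned vector $x$ and all $v$. For $j=0$, we have $v\cdot x\le\|Q_Lv\|\le b_v$.

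For $j\ge1$, we have $|v\cdot g|=b_v|a_v\cdot G|\le b_v/4$. With $\gamma_0=1/4$, we claim that
$$v\cdot(g+x_i)\le\gamma_ib_v\qquad\text{for all }v\text{ and }i.\tag{9}$$
This holds for $i=0$. If it holds for $i-1$, then $b'_v\ge b_v/(2\lambda)>0$. When the probes end, (4) holds at level $j-1$ for the allowances $b'_v$. The recursive call then adds at most $b'_v$ to the left side of (9), which proves (9) for $i$. Finally,
$$v\cdot x_\lambda\le\tfrac34b_v+\tfrac14b_v=b_v.$$
At the top level, $b_v=R_k$, and (4) holds because $\|v\|\le1$.

**Counting hits.** Fix an iteration $i$ and let $q=G+(4\ell/R_j)\,x_{i-1}$. The vector $x_{i-1}$ is a sum of at most $\lambda^j$ orthogonal moves, so $\|q-G\|^2\le\lambda^j$. Also $Qx_{i-1}=x_{i-1}$, and hence
$$\gamma_i-a_v\cdot q=b'_v/b_v\ge1/(2\lambda)\qquad\text{for all }v.$$
If a probe hits $v$, then $R_{j-1}\,z\cdot Q_Lv>b'_v$, and so $\|Q_Lv\|\ge b'_v/(\ell R_{j-1})$. At this moment $L$ contains the subspace on entry and all earlier hits $v'$, so it contains their vectors $a_{v'}$. The distance of $a_v$ from the span of those vectors is therefore at least
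$$\|Q_La_v\|=\frac{R_j\|Q_Lv\|}{4\ell\,b_v}\ge\frac{\ell^7}4\cdot\frac{b'_v}{b_v}\ge\ell^6(\gamma_i-a_v\cdot q).$$
Thus the hits of one iteration satisfy (5). By Lemma 5, the iteration has at most $2\ell^{10}\lambda^{j+1}$ runs.

**Totals.** Level $j$ has $\lambda^{k-j+1}$ iterations in all. So there are at most $2k\ell^{10}\lambda^{k+2}$ runs, and at most $14\ell^{12}\lambda^{k+2}\le T$ probes. Counting moves and hits,
$$\dim L\le\lambda^k+2k\ell^{10}\lambda^{k+2}\le T/\ell^2.$$
Up to the first failure, there are at most $4T$ opportunities to fail, each of conditional probability at most $e^{-\ell}$. By (2), the probability of any failure is at most $\delta$. ∎

## Appendix D. Analysis of the lower bounds (proof of Theorem 2)

**Part (a).** The symmetry $x\mapsto-x$ gives $M(\pi_i,\pi_j)=M(\rho_J,\rho_{J'})=0$. Let
$$\beta_{J,i}=\mathbb E\Big[x_i\operatorname{sign}\Big(\sum_{j\in J}x_j\Big)\Big].$$
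This is $0$ for $i\notin J$. For $i\in J$, it equals
$$\beta=2^{-(t-1)}\binom{t-1}{(t-1)/2}\in\Big[\frac1{\sqrt{2t}},\frac1{\sqrt t}\Big].$$
The pair $(\rho_J(x),\pi_i(x))$ equals $(2,1)$ with probability $(1+\beta_{J,i})/4$. It equals each of $(2,0)$ and $(0,1)$ with probability $(1-\beta_{J,i})/4$. So $M(\rho_J,\pi_i)=\beta_{J,i}/2-4\varepsilon(1-\beta_{J,i})$, and
$$\beta_{J,i}/2-4\varepsilon\le M(\rho_J,\pi_i)\le\beta_{J,i}-4\varepsilon.\tag{10}$$

Let $W$ be an $\varepsilon$-approximate von Neumann winner with support size $s$, and let $\alpha$ be its total weight on the policies $\pi_i$. Since $t\beta/n\le1/\sqrt n\le\varepsilon$, the upper bound in (10) gives
$$-\varepsilon\le\frac1n\sum_iM(W,\pi_i)\le-3\varepsilon(1-\alpha).$$
Hence $\alpha\ge2/3$.

Now let $J$ index the $t$ policies $\pi_i$ of largest weight. Their total weight is at least $\alpha\min\{1,t/s\}$. The lower bound in (10) gives
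$$\varepsilon\ge M(\rho_J,W)\ge\alpha\big(\tfrac\beta2\min\{1,t/s\}-4\varepsilon\big),$$
so $\beta\min\{1,t/s\}\le11\varepsilon$. The assumption $t\le1/(256\varepsilon^2)$ implies $\beta>11\varepsilon$. Therefore
$$s\ge\frac{t\beta}{11\varepsilon}\ge\frac{\sqrt t}{16\varepsilon}.$$

**Part (b).** Let $t$ be the largest odd integer not exceeding $1/(256\varepsilon^2)$. Then $t\ge1/(768\varepsilon^2)$. By part (a), every $\varepsilon$-approximate von Neumann winner for $\Pi_t$ has support at least $s_0=1/(450\varepsilon^2)$.

Suppose that a deterministic algorithm makes fewer than $s_0$ calls on every space of at most $n$ policies. Give it the size bound $n$, and answer its calls with the oracle for $\Pi_t$. At any time, the answers so far are also the oracle's answers for every subset of $\Pi_t$ that contains them. The algorithm must therefore stop after fewer than $s_0$ calls.

Let $S$ be the set of answers and $W$ the output. Since $|S|<s_0$, some $\rho\in\Pi_t$ has $M(W,\rho)<-\varepsilon$. The space $S\cup\{\rho\}$ has at most $n$ policies. On this space the algorithm receives the same answers and returns the same $W$, so it fails. ∎
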